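# Sharp Safeguards for the Adaptive Weight in the Linearized Douglas–Rachford Method for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linearized Douglas–Rachford method of Hu, Dong, Tang and Rassias mixes two steps, with relaxation parameters $\theta,\rho\in(0,2)$, by an adaptive weight that is clipped to a subinterval of $(0,1)$. We determine how far the clipping can be relaxed. With an arbitrary closed clipping interval $J$, the method converges weakly to a solution of every consistent split feasibility problem if and only if three conditions hold: $J$ meets $(0,1)$; $\sup J\le1$ or $\theta(4-\rho)\ge4$; and $\inf J\ge0$ or $\rho(4-\theta)\ge4$. If the first holds and another fails, some strictly feasible problem in two variables has an attracting cycle of nonsolutions. When the linear operator is the identity, the residuals of the unclipped method tend to zero on every consistent problem if and only if $\theta=\rho$ and the space is finite-dimensional. In that case the iterates converge provided that $\theta\ge1$ or the relative interiors of the two sets meet.

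**Keywords:** split feasibility problem; linearized Douglas–Rachford method; adaptive weight; attracting cycle; Fejér monotonicity

**MSC:** 47H09; 47J25; 65K10; 90C25

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1}$$

All problems below are consistent, meaning that the solution set $\Gamma$ is nonempty.

Byrne's CQ algorithm [2] solves (1) with a stepsize that depends on $\|A\|$. López et al. [3] replaced it by a self-adaptive one. Tang, Zhu and Yu [4] and Wang [5] used self-adaptive stepsizes in schemes that treat both constraints simultaneously. Hu, Dong, Tang and Rassias [6] unified the last two schemes by linearizing the Douglas–Rachford method. To describe their iteration, put

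$$u(x)=x-P_Cx,\qquad r(x)=(I-P_Q)Ax,\qquad v(x)=\frac{\|r(x)\|^2}{\|A^*r(x)\|^2}A^*r(x),$$

with $v(x)=0$ if $r(x)=0$. Writing $u^k=u(x^k)$ and $v^k=v(x^k)$, scheme (10) of [6] is

$$x^{k+1}=x^k-\beta_k\theta u^k-(1-\beta_k)\rho v^k,\qquad \theta,\rho\in(0,2). \tag{2}$$

The adaptive weight $\beta_k$ of [6] is obtained by evaluating

$$\beta^*(u,v)=\frac12+\frac{\theta(2-\theta)\|u\|^2-\rho(2-\rho)\|v\|^2}{2\|\theta u-\rho v\|^2} \tag{3}$$

at $(u^k,v^k)$ and clipping the result to $[\underline\beta,\overline\beta]\subset(0,1)$. We call $\underline\beta$ and $\overline\beta$ the *safeguards*. The authors of [6] prove weak convergence and point out that the safeguards keep the rule from being fully adaptive.

Removing the safeguards can bring a large gain. In Example 2 below, the unclipped rule at least halves the error in every step for two lines at an arbitrarily small angle $2\phi$. Any weights in $[0,1]$ need at least of the order of $\phi^{-2}$ steps there to make the error small. However, a weight outside $[0,1]$ reverses one of the two steps, and the standard theory of projection methods [7] assumes nonnegative weights.

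Coefficients of either sign also occur in the circumcentered Douglas–Rachford method [8], which converges for affine subspaces of $\mathbb R^n$ but can fail for other convex sets [9]. The counterexamples for alternating projections [10], averaged projections [11] and the Douglas–Rachford method [12] are of a different kind, since their orbits still converge weakly. We know of no earlier analysis of (3) with safeguards outside $(0,1)$.

In this article, we characterize the safeguards for which the convergence theorem of [6] remains true (Theorem 1). One of them can sometimes be dropped, but never both.

We then study the unclipped rule for $A=I$, using the residual

$$p(x)=\tfrac12\|u(x)\|^2+\tfrac12\|r(x)\|^2$$

on which the stopping test in the experiments of [6] is based. For $\theta=\rho$ this residual is nonincreasing, even at steps with a negative weight. In finite dimensions it tends to zero, and the iterates converge if $\theta\ge1$ or $\operatorname{ri}C\cap\operatorname{ri}Q\ne\emptyset$ (Theorem 2). In infinite dimensions the residual can stay bounded away from zero while the iterates escape to infinity (Theorem 3).

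Three earlier ideas enter the proofs. Counterexamples are built by prescribing an orbit and interpolating it, as in [13]. Theorem 3 uses Hundal's curve of quarter circles [10], and Theorem 2 uses quasi-Fejér monotonicity [14].

Section 2 collects standard facts. Section 3 states the method with arbitrary safeguards and derives its basic identities. The main results are proved in Section 4. Section 5 gives two explicit examples, and Section 6 lists what remains open.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball and $\operatorname{ri}K$ for the relative interior of $K$. If $K$ is closed and convex and $c\in K$, then $c=P_Kx$ if and only if

$$\langle x-c,y-c\rangle\le0\qquad\text{for all } y\in K. \tag{4}$$

For $z\in\Gamma$, (4) gives $\langle A^*r(x),x-z\rangle\ge\|r(x)\|^2$. Hence $v(x)$ is well defined, and

$$\langle u(x),x-z\rangle\ge\|u(x)\|^2,\qquad \langle v(x),x-z\rangle\ge\|v(x)\|^2. \tag{5}$$

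Both are equalities if $C$ and $Q$ are affine. We also have $\|r(x)\|\le\|A\|\,\|v(x)\|$. The function $p$ is convex and continuous, and its zero set is $\Gamma$.

**Lemma 1** ([15], Lemma 2.47). *Suppose that $\|x^k-z\|$ converges for each $z\in\Gamma$ and that all weak sequential cluster points of $\{x^k\}$ lie in $\Gamma$. Then $\{x^k\}$ has a weak limit in $\Gamma$.*

**Lemma 2** ([15], Lemma 5.31). *Let $t_k,\epsilon_k,\epsilon_k'\ge0$ satisfy $t_{k+1}\le(1+\epsilon_k)t_k+\epsilon_k'$ and $\sum_k(\epsilon_k+\epsilon_k')<\infty$. Then $\{t_k\}$ converges.*

## 3. The Linearized Method with Arbitrary Safeguards

Let $J\subseteq\mathbb R$ be a nonempty closed interval with endpoints $\underline\beta\le\overline\beta$, which may be infinite. For $\theta u\ne\rho v$, define

$$S(u,v)=\beta\theta u+(1-\beta)\rho v,\qquad\text{where } \beta=P_J\big(\beta^*(u,v)\big).$$

If $\theta u=\rho v$, the weight is immaterial and we put $S(u,v)=\theta u$.

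> **Algorithm 1.** Linearized Douglas–Rachford method with clipping interval $J$.
>
> **Step 0.** Choose $\theta,\rho\in(0,2)$ and $x^0\in\mathcal H_1$.
>
> **Step 1.** For $k=0,1,\dots$, compute $x^{k+1}=x^k-S(u^k,v^k)$.

The case $J\subset(0,1)$ is the method of [6], and $J=\mathbb R$ is the fully adaptive method. The estimate in part (i) of the next lemma is the one used in [6].

**Lemma 3.** *Let $u=u(x)$, $v=v(x)$, $s_\beta=\beta\theta u+(1-\beta)\rho v$, $D=\|\theta u-\rho v\|^2$ and*

$$\Phi(\beta)=\beta\theta(2-\theta)\|u\|^2+(1-\beta)\rho(2-\rho)\|v\|^2+\beta(1-\beta)D.$$

*(i) If $z\in\Gamma$ and $\beta\in[0,1]$, then $\|x-s_\beta-z\|^2\le\|x-z\|^2-\Phi(\beta)$.*

*(ii) If $D>0$, then $P_J(\beta^*)$ maximizes $\Phi$ on $J$, and*

$$\langle s_{\beta^*},\theta u-\rho v\rangle=\theta\|u\|^2-\rho\|v\|^2. \tag{6}$$

*(iii) For any vectors $u,v$ with $D>0$,*

$$\begin{aligned}(\beta^*-1)D&=\tfrac\theta4\big[4-\theta(4-\rho)\big]\|u\|^2-\rho\big\|v-\tfrac\theta2u\big\|^2,\\ -\beta^*D&=\tfrac\rho4\big[4-\rho(4-\theta)\big]\|v\|^2-\theta\big\|u-\tfrac\rho2v\big\|^2.\end{aligned} \tag{7}$$

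**Proof.** Expanding $\|s_\beta\|^2$ gives

$$\Phi(\beta)=2\beta\theta\|u\|^2+2(1-\beta)\rho\|v\|^2-\|s_\beta\|^2,$$

so (i) follows from (5). For $D>0$, the function $\Phi$ is a strictly concave quadratic with maximizer $\beta^*$, and (6) is the equation $\Phi'(\beta^*)=0$. This proves (ii). By (3),

$$(\beta^*-1)D=\theta(1-\theta)\|u\|^2+\theta\rho\langle u,v\rangle-\rho\|v\|^2.$$

Completing the square gives the first identity in (7). Interchanging $(\theta,u)$ and $(\rho,v)$ replaces $\beta^*$ by $1-\beta^*$ and gives the second. □

The fully adaptive step has more structure when $A=I$ and $\theta=\rho$. Put $c^k=P_Cx^k$ and $q^k=P_Qx^k$, so that $u^k-v^k=q^k-c^k$. Let $e$ be the unit vector in this direction, and write

$$u^k=h+ae,\qquad v^k=h+be,\qquad h\perp e,\qquad a>b. \tag{8}$$

If $c^k=q^k$, put instead $e=0$, $a=b=0$ and $h=u^k$. We suppress the dependence of $e,h,a,b$ on $k$.

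**Lemma 4.** *Let $A=I$, $\theta=\rho$ and $J=\mathbb R$. With $g=(u^k+v^k)/2$, we have*

$$x^k-x^{k+1}=\theta g+(2-\theta)\langle g,e\rangle e=\theta h+(a+b)e. \tag{9}$$

*Consequently,*

$$\begin{aligned}u^{k+1}&=-be+(1-\theta)h-(c^{k+1}-c^k),\\ v^{k+1}&=-ae+(1-\theta)h-(q^{k+1}-q^k),\end{aligned} \tag{10}$$

*and*

$$\begin{aligned}\|v^k\|^2-\|u^{k+1}\|^2&\ge\theta(2-\theta)\|h\|^2+\|c^{k+1}-c^k\|^2,\\ \|u^k\|^2-\|v^{k+1}\|^2&\ge\theta(2-\theta)\|h\|^2+\|q^{k+1}-q^k\|^2.\end{aligned} \tag{11}$$

**Proof.** Formula (9) is clear if $u^k=v^k$. Otherwise the step is $\theta g+\theta(\beta^*-\frac12)(u^k-v^k)$. Since $\|u^k\|^2-\|v^k\|^2=2\langle g,u^k-v^k\rangle$, formula (3) gives (9).

It follows that $x^{k+1}-c^k=(1-\theta)h-be$, which is the first line of (10). The squared norm of this vector is $\|v^k\|^2-\theta(2-\theta)\|h\|^2$. By (4), it is at least $\|u^{k+1}\|^2+\|c^{k+1}-c^k\|^2$. The statements for $Q$ follow in the same way. □

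Thus the new distance to each set is at most the old distance to the *other* set, however large $|\beta^*|$ is.

## 4. Convergence Analysis

### 4.1. General Operators

We will show that convergence on all problems is equivalent to the following conditions.

- **(S0)** $J\cap(0,1)\ne\emptyset$.
- **(S1)** $\overline\beta\le1$ or $\theta(4-\rho)\ge4$.
- **(S2)** $\underline\beta\ge0$ or $\rho(4-\theta)\ge4$.

Their necessity rests on two lemmas. The first prescribes the map $v$ near finitely many points.

**Lemma 5.** *Let $A:\mathbb R^2\to\mathbb R^3$ be given by $Ax=(x,0)$. For $0\le i\le N$, let $z_i,v_i\in\mathbb R^2$ with $v_i\ne0$, let $g_i>0$, and put*

$$\ell_i(x)=g_i\Big(1+\frac{\langle v_i,x-z_i\rangle}{\|v_i\|^2}\Big).$$

*Suppose that $\ell_i(z_j)<g_j$ whenever $i\ne j$, and that some $z^*$ satisfies $\ell_i(z^*)<0$ for all $i$. Then there is a closed convex set $Q\subset\mathbb R^3$ such that $Az^*\in\operatorname{int}Q$ and, for each $i$,*

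$$v(x)=v_i+x-z_i\qquad\text{for all } x \text{ near } z_i.$$

**Proof.** Put $\zeta_i=z_i-v_i$ and $\kappa_i=g_i/\|v_i\|$. Let $W_i$ be a nondegenerate closed arc of the unit circle centered at $v_i/\|v_i\|$, and define the convex functions

$$G_i(x)=\kappa_i\max_{w\in W_i}\langle w,x-\zeta_i\rangle,\qquad G=\max_iG_i.$$

We have $G_i(z_i)=g_i$, and $G_i\to\ell_i$ pointwise as the arc shrinks. For short enough arcs, therefore, $G(z^*)<0$ and $G(x)=\kappa_i\|x-\zeta_i\|>0$ on an open disc $U_i$ about $z_i$.

Let $Q=\{(y,t):t\ge\tau G(y)\}$ with $\tau>0$. Then $Az^*\in\operatorname{int}Q$. If $\tau$ is small and $x$ is near $z_i$, the point

$$y=\zeta_i+\frac{x-\zeta_i}{1+\tau^2\kappa_i^2}$$

lies in $U_i$, and

$$(x,0)-(y,\tau G(y))=\tau G(y)\,\big(\tau\nabla G(y),-1\big).$$

The right side is an outer normal to $Q$ at $(y,\tau G(y))$, so it equals $r(x)$. Hence $A^*r(x)=\tau^2\kappa_i^2(y-\zeta_i)$ and $\|r(x)\|^2/\|A^*r(x)\|^2=1+(\tau\kappa_i)^{-2}$. This gives $v(x)=x-\zeta_i$. □

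**Lemma 6.** *Suppose that (S0) holds and that (S1) or (S2) fails. Let $C=\{x\in\mathbb R^2:x_1\le0\}$ and $Ax=(x,0)$. There is a closed convex set $Q\subset\mathbb R^3$ with $A(\operatorname{int}C)\cap\operatorname{int}Q\ne\emptyset$ for which Algorithm 1 has a periodic orbit that avoids $\Gamma$ and attracts all nearby initial points.*

**Proof.** The map $S$ is positively homogeneous, and it is locally Lipschitz where $\theta u\ne\rho v$. Fix $\hat\beta\in J\cap(0,1)$. For $v\neq0$ we have $\beta^*(0,v)=1-1/\rho$, and the projection of this number onto $J$ lies between it and $\hat\beta$. Thus

$$S(0,v)=\omega v \tag{12}$$

with a constant $\omega$ between $1$ and $\rho(1-\hat\beta)$. In particular, $|1-\omega|<1$.

We construct points $z_i$ and vectors $v_i$ that depend continuously on a small parameter $\varepsilon\ge0$. For $\varepsilon=0$ they all lie on the first axis, and we then regard them as real numbers.

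*Step 1: a step with a negative weight.* Let $z_0=(1,0)$ and $u_0=u(z_0)=(1,0)$.

- If (S1) fails, put $v_0=\frac\theta2(1,\varepsilon)$, $d=u_0$ and $m=v_0$.
- Otherwise (S2) fails, and we put $v_0=\frac2\rho(1,\varepsilon)$, $d=v_0$ and $m=u_0$.

In both cases $\theta u_0\ne\rho v_0$. By (7), for small $\varepsilon$ the clipped weight $\beta$ exceeds $1$ in the first case and is negative in the second. Therefore

$$S(u_0,v_0)=\alpha d-\alpha'm\qquad\text{with } \alpha,\alpha'>0.$$

Put $z_1=z_0-S(u_0,v_0)$. At $\varepsilon=0$, the step equals $\theta+(\beta-1)\theta(1-\rho/2)>0$ in the first case and $2-\beta(2-\theta)>2$ in the second. So $z_1<z_0$ at $\varepsilon=0$, and in the second case $z_1\in\operatorname{int}C$ for small $\varepsilon$. In either case $u(z_1)$ is a multiple of $d$, possibly zero.

*Step 2: a step into $C$.* Put $v_1=Kd$ and $z_2=z_1-S(u(z_1),v_1)$. By homogeneity and (12), $S(u(z_1),Kd)/K\to\omega d$ as $K\to\infty$. Fix $K$ so large that, at $\varepsilon=0$,

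$$\theta u(z_1)\ne\rho v_1,\qquad v_1\ge v_0,\qquad z_2<\min\{0,z_1\}.$$

The second step is a multiple of $d$, so for some real $\alpha''$,

$$w:=z_0-z_2=\alpha''d-\alpha'm. \tag{13}$$

There is also a constant $L$, independent of small $\varepsilon$, such that the maps $x\mapsto x-S(u(x),v_i+x-z_i)$ are $L$-Lipschitz near $z_i$ for $i=0,1$.

*Step 3: the return.* Fix $N\ge3$ with $L^2|1-\omega|^{N-1}<1$. Fix $\sigma\in(0,\frac12)$ such that $z_2+\sigma w<\min\{0,z_1\}$ at $\varepsilon=0$. Put $z_{N+1}=z_0$ and

$$z_j=z_2+\frac{j-2}{N-2}\,\sigma w,\qquad v_j=\frac{z_j-z_{j+1}}{\omega}\qquad(2\le j\le N).$$

Each of $v_2,\dots,v_N$ is a negative multiple of $w$.

*Step 4: interpolation.* At $\varepsilon=0$,

$$z_2<\dots<z_N<z_1<z_0,\qquad \frac1{v_2}\le\dots\le\frac1{v_N}<0<\frac1{v_1}\le\frac1{v_0}.$$

Hence there is a differentiable convex function $\varphi$ on $\mathbb R$ with $\varphi'(z_i)=1/v_i$. Put $g_i=\exp\varphi(z_i)$. For $i\ne j$,

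$$\ell_i(z_j)<g_i\exp\frac{z_j-z_i}{v_i}\le g_j.$$

Keep these numbers $g_i$. Fix $\varepsilon>0$ so small that Steps 1 and 2 apply, the inequalities $\ell_i(z_j)<g_j$ persist, and $z_2,\dots,z_N\in\operatorname{int}C$.

Now $d$ and $m$ are linearly independent. Choose $y$ with $\langle d,y\rangle=1$ and $\langle m,y\rangle>\max\{0,\alpha''/\alpha'\}$. By (13), $\langle w,y\rangle<0$. Thus $\langle u_0,y\rangle>0$ and $\langle v_i,y\rangle>0$ for all $i$. For large $t$, the point $z^*=-ty$ lies in $\operatorname{int}C$ and satisfies $\ell_i(z^*)<0$ for all $i$. Let $Q$ be the set given by Lemma 5.

By construction, the iteration map $T$ sends $z_i$ to $z_{i+1}$ for $0\le i\le N$. No $z_i$ is a solution, since $v(z_i)\ne0$. By (12), $T$ is $|1-\omega|$-Lipschitz near each of $z_2,\dots,z_N$. Therefore

$$\|T^{N+1}x-z_0\|\le L^2|1-\omega|^{N-1}\|x-z_0\|$$

for $x$ near $z_0$, and the orbit is attracting. □

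**Theorem 1.** *Let $\theta,\rho\in(0,2)$ and let $J$ be a nonempty closed interval. Algorithm 1 converges weakly to a solution, for every consistent SFP and every initial point, if and only if (S0), (S1) and (S2) hold.*

*If (S0) holds and (S1) or (S2) fails, there is a strictly feasible problem with $\mathcal H_1=\mathbb R^2$, $\mathcal H_2=\mathbb R^3$ and $A^*A=I$ on which $\liminf_kp(x^k)>0$ for a nonempty open set of initial points.*

**Proof.** Assume the three conditions and fix $\hat\beta\in J\cap(0,1)$. At steps with $\theta u^k=\rho v^k$, regard the weight as $\hat\beta$. At the other steps, (7) shows that $\beta^*\le1$ if $\theta(4-\rho)\ge4$, and that $\beta^*\ge0$ if $\rho(4-\theta)\ge4$. So every clipped weight $\beta_k$ lies in $[0,1]$.

By Lemma 3, $\Phi(\beta_k)\ge\Phi(\hat\beta)$, and for $z\in\Gamma$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\hat\beta\theta(2-\theta)\|u^k\|^2-(1-\hat\beta)\rho(2-\rho)\|v^k\|^2.$$

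Hence $\|x^k-z\|$ converges and $p(x^k)\to0$. Since $p$ is weakly lower semicontinuous, Lemma 1 gives weak convergence to a solution.

Conversely, suppose that (S0) fails. If $J\subseteq[1,\infty)$, take $A=I$ on $\mathbb R$, $C=\mathbb R$, $Q=\{0\}$ and $x^0=1$. Then $x^{k+1}=(1+(\beta_k-1)\rho)x^k\ge1$ for all $k$. If $J\subseteq(-\infty,0]$, interchange the two sets. The remaining cases and the last assertion follow from Lemma 6 and the continuity of $p$. □

**Remark 1.** If $\theta\le\rho$, then $\theta(4-\rho)\le\theta(4-\theta)<4$. By symmetry, $J=\mathbb R$ therefore violates (S1) or (S2) for every $\theta,\rho\in(0,2)$. The interval $J=[0,1]$ is always admissible. For the values $(\theta,\rho)=(1.59,1.86)$ in the first experiment of [6], the largest admissible interval is $(-\infty,1]$. For the values $(1.99,1.99)$ in the second, it is $[0,1]$.

**Remark 2.** If $C$ and $Q$ are affine, Lemma 3(i) holds for every real $\beta$. On such problems (S0) alone gives weak convergence.

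### 4.2. The Identity Operator without Safeguards

In this subsection $\mathcal H_1=\mathcal H_2=\mathcal H$, $A=I$ and $J=\mathbb R$. Thus $\Gamma=C\cap Q$.

**Theorem 2.** *Let $\mathcal H$ be finite-dimensional and $\theta=\rho\in(0,2)$. For every consistent problem and every $x^0$, the following hold.*

*(i) The sequence $\{p(x^k)\}$ is nonincreasing and tends to $0$.*

*(ii) If $\theta\ge1$, then $\{x^k\}$ converges to a solution and $p(x^k)=O(1/k)$.*

*(iii) If $\operatorname{ri}C\cap\operatorname{ri}Q\ne\emptyset$, then $\{x^k\}$ converges R-linearly to a solution.*

**Proof.** Translate so that $0\in\Gamma$, and put

$$p_k=p(x^k),\qquad \delta_k=p_k-p_{k+1},\qquad R_k=1+\|x^k\|.$$

We may assume that $p_k>0$ for all $k$, since otherwise the sequence stops at a solution. Constants in $O(\cdot)$ may depend on $C,Q,\theta,x^0$, but not on $k$. We use the notation (8).

By (11), $\delta_k\ge0$, the quantities $u^k,v^k,a,b$ are bounded, and

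$$\|h\|+\|c^{k+1}-c^k\|+\|q^{k+1}-q^k\|=O(\sqrt{\delta_k}). \tag{14}$$

In particular, $c^k,c^{k+1},q^k,q^{k+1}$ are all $O(R_k)$.

The set $W=(C\cap\mathbb B)-(Q\cap\mathbb B)$ contains $0$ and spans $V=\operatorname{span}(C\cup Q)$. The vector $e$ belongs to $V$. By compactness of the unit sphere of $V$, there is $\gamma>0$ such that

$$\max_{w\in W}|\langle e,w\rangle|\ge\gamma\qquad\text{whenever } e\ne0. \tag{15}$$

(i) Apply (4) at $x^k$ and at $x^{k+1}$, and use (8), (10) and (14). For $y\in C\cap\mathbb B$ and $y'\in Q\cap\mathbb B$, each of

$$a\langle e,y-c^k\rangle,\qquad -a\langle e,y'-q^k\rangle,\qquad -b\langle e,y-c^k\rangle,\qquad b\langle e,y'-q^k\rangle$$

is then at most a constant times $R_k\sqrt{\delta_k}$. Add the four bounds, choosing the test points independently, and use $\langle e,q^k-c^k\rangle=a-b$. For some constant $M$, this gives

$$(a-b)^2+a\langle e,w\rangle-b\langle e,w'\rangle\le MR_k\sqrt{\delta_k}\qquad(w,w'\in W). \tag{16}$$

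Taking $w=w'=0$ bounds $(a-b)^2$. If $ab\le0$, this also bounds $a^2+b^2$. If $ab>0$, take a maximizer $w_0$ in (15). One of the choices $(w,w')=(w_0,0)$ and $(0,w_0)$ gives $\gamma\min\{|a|,|b|\}\le MR_k\sqrt{\delta_k}$. Since $a$ and $b$ are bounded, we again get $a^2+b^2=(a-b)^2+2ab=O(R_k\sqrt{\delta_k})$. With (14), we conclude that

$$p_k=\|h\|^2+\tfrac12(a^2+b^2)=O(R_k\sqrt{\delta_k}). \tag{17}$$

Since $\sum_k\delta_k\le p_0$, (14) and the Cauchy–Schwarz inequality give $\|c^k\|=O(\sqrt{k+1})$. Hence $R_k=O(\sqrt{k+1})$, and (17) yields $\sum_kp_k^2/(k+1)<\infty$. As $\{p_k\}$ is nonincreasing, it tends to $0$.

(ii) Put

$$\epsilon_k=(\|v^k\|-\|u^{k+1}\|)+(\|u^k\|-\|v^{k+1}\|).$$

Both brackets are nonnegative by (11), and $\sum_k\epsilon_k<\infty$ by telescoping. If $u^k=v^k$ or $\beta^*\in[0,1]$, then step $k$ does not increase the distance to any solution, by Lemma 3(i).

Consider a step with $\beta^*>1$. The case $\beta^*<0$ follows by interchanging $C$ and $Q$. By (3), $\|u^k\|>\|v^k\|$. Together with $a>b$, this gives $a>0$. The step can be written as

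$$x^{k+1}=\tilde x-\lambda e,\qquad \tilde x=x^k-\theta u^k,\qquad \lambda=\theta(\beta^*-1)(a-b)>0. \tag{18}$$

Lemma 3(i) with $\beta=1$ gives $\|\tilde x-z\|\le\|x^k-z\|$ for $z\in\Gamma$. Comparing (18) with (9) shows that $\lambda=b-(\theta-1)a$. Since $\theta\ge1$,

$$0<\lambda\le b\le\|v^k\|.$$

Let $\kappa=(\epsilon_k/\|v^k\|)^{1/2}$. The left sides of (11) are at most $2\kappa^2\|v^k\|^2$ and $2\kappa^2\|u^k\|^2$, respectively. Thus $h$ and $c^{k+1}-c^k$ are $O(\kappa\|v^k\|)$, and $q^{k+1}-q^k$ is $O(\kappa\|u^k\|)$. Moreover, $a$ and $b$ differ from $\|u^k\|$ and $\|v^k\|$ by at most $\|h\|$. By (8) and (10), each of the vectors

$$\frac{u^k}{\|u^k\|},\qquad -\frac{u^{k+1}}{\|v^k\|},\qquad \frac{v^k}{\|v^k\|},\qquad -\frac{v^{k+1}}{\|u^k\|}$$

equals $e+O(\kappa)$. So both $e$ and $-e$ are approximately normal to both sets. More precisely, (4) gives

$$|\langle e,y-c^k\rangle|+|\langle e,y'-q^k\rangle|=O(\kappa R_k)\qquad(y\in C\cap\mathbb B,\ y'\in Q\cap\mathbb B).$$

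Taking $y=y'=0$ shows that $\langle e,c^k\rangle$ and $\langle e,q^k\rangle$ are $O(\kappa R_k)$. The same bound therefore holds for $\langle e,w\rangle$, uniformly in $w\in W$. By (15), $\kappa R_k$ is bounded below by a positive constant. Consequently,

$$\lambda\big(1+|\langle e,c^k\rangle|\big)=O(\|v^k\|\kappa R_k)=O(\|v^k\|\kappa^2R_k^2)=O(\epsilon_kR_k^2). \tag{19}$$

Both $\lambda$ and $\tilde x-c^k=(1-\theta)u^k$ are bounded. Hence (18) and (19) give

$$\|x^{k+1}\|^2\le\|x^k\|^2+2\lambda|\langle e,\tilde x\rangle|+\lambda^2\le\|x^k\|^2+O(\epsilon_k)\,(1+\|x^k\|^2).$$

The resulting bound on $\|x^{k+1}\|^2$ holds at every step, so $\{x^k\}$ is bounded by Lemma 2. Then (19) gives $\lambda=O(\epsilon_k)$, and at every step

$$\|x^{k+1}-z\|\le\|x^k-z\|+O(\epsilon_k)\qquad(z\in\Gamma).$$

Convergence to a solution follows from (i) and Lemmas 1 and 2. Finally, (17) now reads $p_k^2=O(\delta_k)$. So $1/p_{k+1}-1/p_k\ge\delta_k/p_k^2$ is bounded below by a positive constant, and $p_k=O(1/k)$.

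(iii) Place the origin in $\operatorname{ri}C\cap\operatorname{ri}Q$. Then $W$ contains a ball of $V$ centered at $0$. Choosing $w,w'$ in (16) as suitable multiples of $e$ gives $|a|+|b|=O(R_k\sqrt{\delta_k})$. Hence

$$\sqrt{p_k}=O(R_k\sqrt{\delta_k}). \tag{20}$$

By (14) and (20),

$$\|c^{k+1}-c^k\|=O\big(R_k\delta_k/\sqrt{p_k}\big)=O\big((1+\|c^k\|)(\sqrt{p_k}-\sqrt{p_{k+1}})\big).$$

Lemma 2 shows that $\{c^k\}$, and hence $\{R_k\}$, is bounded. Now (20) gives $p_k=O(p_k-p_{k+1})$, so $p_k$ decays geometrically. By (9), $\|x^{k+1}-x^k\|=O(\sqrt{p_k})$, which proves (iii). □

**Remark 3.** If $AA^*=I$, then (4) shows that $v(x)=x-P_{A^{-1}(Q)}x$, and $\|v(x)\|=\|r(x)\|$. Theorem 2 therefore applies with $A^{-1}(Q)$ in place of $Q$. By Theorem 1, the condition $A^*A=I$ does not suffice.

Estimate (15) uses finite dimensionality. The next theorem shows that this assumption cannot be removed.

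**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional and $\theta=\rho\in(0,2)$. There are closed convex sets $C,Q$ containing $0$ and an initial point such that $\|x^k\|\to\infty$ and $p(x^k)\ge1$ for all $k$.*

**Proof.** We first prescribe the midpoints $m_k$ of the two projections, then the iterates, and finally the sets.

*Step 1: the midpoints.* Let $f_1,f_2,\dots,f_1',f_2',\dots$ be orthonormal, and let $N$ be a large integer. Divide the indices $k\ge0$ into consecutive blocks of lengths $N_i=2^iN$, $i\ge1$. Let $B$ be the diagonal operator on the span of the $f_i$ with $Bf_i=N_i^{-2}f_i$. If $k$ occupies position $l\in\{0,\dots,N_i-1\}$ in block $i$, put $\epsilon_k=1/N_i$, $t=l/N_i$ and

$$n_k=(-1)^k\Big(\cos\frac{\pi t}2\,f_i+\sin\frac{\pi t}2\,f_{i+1}\Big),$$

$$y_k=f_1'+\dots+f_{i-1}'+tf_i',\qquad m_k=y_k+\frac{B^2n_k}{\|Bn_k\|}.$$

Then $\sum_k\epsilon_k^2=1/N$, every $y_j$ is orthogonal to every $n_k$, and

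$$\langle n_k,n_{k+1}\rangle=-\cos\frac{\pi\epsilon_k}2,\qquad \|y_{k+1}-y_k\|=\epsilon_k,\qquad \|m_k-y_k\|\le\epsilon_k^2. \tag{21}$$

For $j\ne k$, the vectors $n_j$ and $n_k$ are linearly independent, so

$$\langle n_k,m_k-m_j\rangle=\|Bn_k\|-\frac{\langle Bn_k,Bn_j\rangle}{\|Bn_j\|}>0.$$

For fixed $k$, this equals $\|Bn_k\|$ for all but finitely many $j$. With $m_{-1}=0$, we obtain

$$\sigma_k:=\inf\{\langle n_k,m_k-m_j\rangle: j\ge-1,\ j\ne k\}>0.$$

*Step 2: the iterates.* We seek $x^k=m_k+s_kn_k$ with $s_0=2$ and $s_k\in[1,3]$. Given $s_k$, put

$$g=s_kn_k,\qquad g'=m_{k+1}-m_k+s\,n_{k+1}\qquad(0\le s\le4).$$

By (21), $\langle g,g'\rangle=-s_ks+O(\epsilon_k^2)$ and $\|g'\|^2=s^2+O(\epsilon_k^2)$, with absolute constants. Hence

$$\langle(1-\theta)g-g',\,g+g'\rangle=(s_k-s)\big((1-\theta)s_k+s\big)+E(s), \tag{22}$$

where $|E(s)|\le M\epsilon_k^2$ for an absolute constant $M>0$.

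Put $K=4M/(2-\theta)$ and take $N\ge2K/(2-\theta)$. At $s=s_k\pm K\epsilon_k^2$ we have $(1-\theta)s_k+s\ge(2-\theta)/2$, so (22) has opposite signs at these two points. Let $s_{k+1}$ be a zero between them. Then $|s_{k+1}-2|\le K/N\le1$, and the induction continues.

With $s=s_{k+1}$, put $w=(1-\theta)g-g'$. This vector is nonzero because $y_{k+1}\ne y_k$. Let $e_k=w/\|w\|$. Since $g+g'=(2-\theta)g-w$, the vanishing of (22) means that $w=(2-\theta)\langle g,e_k\rangle e_k$. Therefore

$$x^k-x^{k+1}=g-g'=\theta g+(2-\theta)\langle g,e_k\rangle e_k. \tag{23}$$

*Step 3: the sets.* Each $e_j$ has finitely many nonzero coordinates, and all coordinates of all the $m_i$ lie in $[-1,1]$. Thus $M_j=\sup_i|\langle e_j,m_j-m_i\rangle|$ is finite. Also, $\langle n_k,e_j\rangle\ne0$ for only finitely many $k$. We can therefore choose $\tau_j\in(0,1]$ with

$$(M_j+5)\tau_j\le\frac{\sigma_j}2,\qquad 3\tau_j|\langle n_k,e_j\rangle|\le\frac{\sigma_k}2\quad\text{for all } k.$$

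Put $c^j=m_j-\tau_je_j$ and $q^j=m_j+\tau_je_j$ for $j\ge-1$, where $\tau_{-1}=0$ and $e_{-1}=0$. Let $C$ and $Q$ be the closed convex hulls of the points $c^j$ and of the points $q^j$, respectively. Both contain $0$. For $k\ge0$ and $j\ne k$,

$$\begin{aligned}\langle x^k-c^k,c^k-c^j\rangle&=\langle s_kn_k+\tau_ke_k,\ m_k-m_j-\tau_ke_k+\tau_je_j\rangle\\ &\ge\sigma_k-(M_k+5)\tau_k-3\tau_j|\langle n_k,e_j\rangle|\ge0.\end{aligned}$$

The same estimate holds with $q$ in place of $c$. By (4), $P_Cx^k=c^k$ and $P_Qx^k=q^k$. Hence $(u^k+v^k)/2=s_kn_k$ and $u^k-v^k=2\tau_ke_k$. Comparing (23) with (9) shows that $\{x^k\}$ is the orbit of Algorithm 1. Finally, $p(x^k)=s_k^2+\tau_k^2\ge1$ and $\|x^k\|\ge\|y_k\|\to\infty$. □

**Corollary 1.** *Let $\mathcal H\ne\{0\}$, $A=I$, $J=\mathbb R$ and $\theta,\rho\in(0,2)$. Then $p(x^k)\to0$ for every consistent problem in $\mathcal H$ and every initial point if and only if $\theta=\rho$ and $\dim\mathcal H<\infty$.*

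**Proof.** By Theorems 2 and 3, it remains to give a counterexample for $\theta\ne\rho$. By symmetry, let $\theta>\rho$. Take $C=\mathbb B$, $Q=\{0\}$ and $x^0=tn$, where $\|n\|=1$ and $t=\sqrt{\theta/(\theta-\rho)}>1$. Then $u^0=(t-1)n$ and $v^0=tn$, and (6) gives

$$S(u^0,v^0)=\frac{\theta(t-1)^2-\rho t^2}{\theta(t-1)-\rho t}\,n=\frac{2\theta(1-t)}{\theta(1-t)/t}\,n=2x^0.$$

Hence $x^k=(-1)^kx^0$ for all $k$. □

## 5. Examples

The following two exact computations show what can be lost and gained by removing the safeguards.

**Example 1.** Let $\theta=\rho=1$, $J=\mathbb R$ and

$$C=\{x\in\mathbb R^2:x_1\le0\},\qquad A=\begin{pmatrix}3&1\\-7&1\end{pmatrix},\qquad Q=\{y\in\mathbb R^2:y_1\le5,\ y_2\le-35\}.$$

The point $(-1,-43)$ is strictly feasible. Nevertheless, the orbit of $(5,0)$ has period two, as Table 1 shows.

**Table 1.** A cycle of the fully adaptive method on three linear inequalities.

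| $k$ | $x^k$ | $r(x^k)$ | $u^k$ | $v^k$ | $\beta^*$ | $x^{k+1}$ |
|---|---|---|---|---|---|---|
| 0 | $(5,0)$ | $(10,0)$ | $(5,0)$ | $(3,1)$ | $2$ | $(-2,1)$ |
| 1 | $(-2,1)$ | $(0,50)$ | $(0,0)$ | $(-7,1)$ | $0$ | $(5,0)$ |

**Example 2.** Let $A=I$ and $\theta=\rho$. Let $C$ and $Q$ be the lines through the origin of $\mathbb R^2$ at angles $\phi$ and $-\phi$ to the first axis, where $0<\phi<\pi/4$. Write $s=\sin\phi$ and $c=\cos\phi$. At $x\ne0$,

$$\tfrac12(u+v)=(s^2x_1,\,c^2x_2),\qquad u-v=-2sc\,(x_2,x_1).$$

By (9), the fully adaptive step sends $x$ to

$$\Big(1-\theta s^2-(2-\theta)\frac{x_2^2}{\|x\|^2}\Big)(x_1,-x_2).$$

The ratio $x_2^2/\|x\|^2$ is conserved as long as the iterate is nonzero. For $\theta=1$ and $x^0=(1,1)$, we get

$$\|x^k\|=\big(\tfrac12\cos2\phi\big)^k\|x^0\|\le2^{-k}\|x^0\|,$$

however small $\phi$ is.

Keep $\theta=1$ and $x^0=(1,1)$, let $s\le1/4$, and run (2) with arbitrary weights in $[0,1]$. As long as $x_1\ge0$, the next iterate $x^+$ satisfies

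$$x_1^+\ge c^2x_1-s|x_2|,\qquad |x_2^+|\le s^2|x_2|+sx_1.$$

The function $\Lambda(x)=x_1-2s|x_2|$ therefore satisfies

$$\Lambda(x^+)\ge(1-3s^2)x_1-(s+2s^3)|x_2|\ge(1-3s^2)\Lambda(x).$$

Since $\Lambda(x^0)\ge\frac12$, induction gives $\|x^k\|\ge\frac12(1-3\sin^2\phi)^k$.

## 6. Some Concluding Remarks

Conditions (S0)–(S2) describe exactly how far the safeguards of [6] can be widened without losing weak convergence on some consistent SFP. For general $A$, no choice of $\theta,\rho\in(0,2)$ allows both to be removed. For $A=I$ and $\theta=\rho\ge1$, both can be removed in finite dimensions, and the gain in speed can be arbitrarily large. In infinite dimensions the same iteration can diverge.

Two questions for $A=I$ are not settled here. First, if $\theta=\rho<1$, $\mathcal H$ is finite-dimensional and the relative interiors are disjoint, we have proved that the residuals of the fully adaptive method tend to zero, but not that its iterates converge. Second, we have not classified the admissible intervals $J\ne\mathbb R$ for this special operator.

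## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Tang, Y.; Zhu, C.; Yu, H. Iterative methods for solving the multiple-sets split feasibility problem with splitting self-adaptive step size. *Fixed Point Theory Appl.* **2015**, *2015*, 178.
5. Wang, F. Polyak's gradient method for split feasibility problem constrained by level sets. *Numer. Algorithms* **2018**, *77*, 925–938.
6. Hu, Z.; Dong, Q.; Tang, Y.; Rassias, M.Th. Douglas–Rachford splitting method with linearization for the split feasibility problem. *Symmetry* **2022**, *14*, 537.
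7. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
8. Behling, R.; Bello Cruz, J.Y.; Santos, L.R. Circumcentering the Douglas–Rachford method. *Numer. Algorithms* **2018**, *78*, 759–776.
9. Aragón Artacho, F.J.; Campoy, R.; Tam, M.K. The Douglas–Rachford algorithm for convex and nonconvex feasibility problems. *Math. Methods Oper. Res.* **2020**, *91*, 201–240.
10. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
11. Bauschke, H.H.; Matoušková, E.; Reich, S. Projection and proximal point methods: Convergence results and counterexamples. *Nonlinear Anal.* **2004**, *56*, 715–738.
12. Bùi, M.N.; Luo, H.; Wang, X. The Douglas–Rachford algorithm for normal cones converges only weakly. *arXiv* **2026**, arXiv:2610.26147.
13. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
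14. Combettes, P.L. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier: Amsterdam, The Netherlands, 2001; pp. 115–152.
15. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
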